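# Online Optimization with Predictions and Switching Costs: How Many Bits Does It Take to Beat the Fundamental Limit?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Qu and Li proved that, with strongly convex stage costs, quadratic switching costs and a prediction window $W$, dynamic regret cannot decay faster than $\rho^{2W}$ for an explicit $\rho<1$. We study how far this bound extends when the algorithm also receives $r$ arbitrary bits about the instance per stage and coordinate. We take $\alpha$-strongly convex, $l$-smooth costs on a convex body in $\mathbb R^n$, a sufficiently large gradient bound, and path length proportional to the horizon. Writing the long-run minimax regret per stage as $4^{-(E+o(1))W}$, we find two critical rates $\lambda_\alpha=\log_2(1/\rho)\le\lambda_l$. For $r<\lambda_\alpha$, the bits improve the regret by at most a constant factor. For $\lambda_\alpha\le r<\lambda_l$, the exponent is exactly $E=r$. At $\lambda_l$ it jumps. Above $\lambda_l$, on a cube, $E=r+\lambda_\alpha$ if $n=1$ or $l=\alpha$. Otherwise $E\le r+\lambda_\alpha/n$ on the cube, and this bound becomes tight as $l\downarrow\alpha$.**

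## I. Introduction

In online convex optimization with switching costs, a decision maker pays both for its actions and for changing them. Li, Qu and Li [1] studied the case in which the next $W$ cost functions are known. They gave gradient methods whose dynamic regret decays exponentially in $W$. They also proved a lower bound $\Omega(\rho^{2W}L_T)$ for every online algorithm, where $L_T$ is the path length. Later work treats linear dynamics [2], inaccurate predictions [3], proximal methods [4], predictive control [5] and regret-optimal control with lookahead [6].

The lower bound limits what more computation can achieve. Two further questions about it remain.

*Side information:* A system operator often has a coarse long-range outlook in addition to the short-range forecast. How informative must that outlook be before the rate $\rho^{2W}$ can be improved?

*Order of quantifiers:* Theorem 6 of [1] is worded with the instance chosen before the algorithm. Its proof supplies an instance for each algorithm, which is all that worst-case regret requires. No instance is hard for every algorithm, because one algorithm replays its optimal solution. How many algorithms can a single instance defeat?

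These are the same question, since an algorithm with $B$ bits of advice is a portfolio of $2^B$ algorithms whose best member is chosen in hindsight.

Advice complexity is well developed for discrete online problems [8]–[10]. In particular, Mikkelsen [10] shows for many of them that a linear number of bits is needed to beat the classical lower bounds. Our counting argument is a form of the string guessing method of [8], [9]. For problems with switching costs, [7] studies untrusted suggested actions with no limit on bits.

In control, data-rate theorems [11] and rate-cost tradeoffs [12] concern encoders that see only the past. Closer to our setting, Martins, Dahleh and Doyle [13] extend Bode's integral to a preview sent over a finite-capacity channel. Pradhan [14] encodes a Gaussian source in the digits of one number, which a decoder unrolls as the source is revealed. For one known quadratic cost without constraints, these works already suggest a critical rate of $\log_2(1/\rho)$. Our subject is how the rate interacts with the window when the costs are arbitrary members of the class in [1] and the constraint can bind. To our knowledge, this has not been studied.

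*Contribution of this paper:* Suppose that $nrT$ bits are supplied over $T$ stages. We bound the exponent $E(r)$ for which the minimax regret per stage behaves like $4^{-E(r)W}$. Under the assumptions of Section II, the results are as follows. The rates $\lambda_\alpha,\lambda_l$ are defined in (2), and $\gamma>0$ is defined in (4).

| Rate | Setting | Exponent $E(r)$ |
|---|---|---|
| $r<\lambda_\alpha$ | any convex body | $\lambda_\alpha$ |
| $\lambda_\alpha\le r<\lambda_l$ | any convex body | $r$ |
| $r>\lambda_l$ | any convex body | at least $r+\gamma$ |
| $r>\lambda_l$ | cube, with $n=1$ or $l=\alpha$ | $r+\lambda_\alpha$ |
| $r>\lambda_l$ | cube, with $n\ge2$ and $l>\alpha$ | in $[r+\gamma,\ r+\lambda_\alpha/n]$ |

The first row extends the lower bound of [1] from one algorithm to exponentially many, and the remaining rows show that its threshold is sharp. In the second row, bits and lookahead multiply in the exponent.

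The last two rows are caused by the constraint. On a cube, no finite rate gives sublinear regret, and an arbitrarily weak coupling between coordinates shrinks the jump by a factor of at least $n$. The interval in the last row closes as $l\downarrow\alpha$. We do not determine the exponent within it for fixed $l>\alpha$.

### A. Notations

Norms are Euclidean or spectral, and logarithms are to base 2. We write $\mathbf 1$ for the all-ones vector, $A^+$ for the pseudoinverse, and $N_X(x)$ for the normal cone of $X$ at $x$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on $n,\alpha,l,\beta,G,X,r,\nu$, but never on $W$, $T$ or the instance.

## II. Problem Formulation

Let $X\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $D$ be its diameter, and let $x_0=0\in X$ and $\beta>0$. The total cost of $x\in X^T$ is

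$$C_1^T(x)=\sum_{t=1}^T\Big(f_t(x_t)+\frac\beta2\|x_t-x_{t-1}\|^2\Big),\tag{1}$$

and $x^*$ is its minimizer over $X^T$.

Each $f_t$ is $\alpha$-strongly convex with $l$-Lipschitz gradient on $\mathbb R^n$, and satisfies $\|\nabla f_t\|\le G$ on $X$. We assume $G>lD$. Let $\theta_t$ minimize $f_t$ over $X$, and let $\theta_0=x_0$. The class $\mathcal L_T(L_T)$ consists of the sequences with $\sum_t\|\theta_t-\theta_{t-1}\|\le L_T$. An online algorithm chooses $x_t\in X$ as an arbitrary function of $f_1,\dots,f_{t+W-1}$.

For $a>0$, define

$$\rho_a=\frac{\sqrt{1+4\beta/a}-1}{\sqrt{1+4\beta/a}+1},\qquad\lambda_a=\log\frac1{\rho_a}.\tag{2}$$

Then $\rho_a+1/\rho_a=2+a/\beta$, and $\lambda_a$ is smooth and increasing in $a$. We abbreviate $\rho=\rho_\alpha$ and $\lambda=\lambda_\alpha$. This $\rho$ is the constant in [1, Theorem 6].

### A. Performance Metrics

The minimax dynamic regret with $B$ bits of advice is

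$$\mathrm{Reg}^*(T,W,B,L_T)=\inf_{|\mathcal P|\le2^B}\ \sup_{\{f_t\}\in\mathcal L_T(L_T)}\ \min_{\mathcal A\in\mathcal P}\big(C_1^T(x^{\mathcal A})-C_1^T(x^*)\big),$$

where $\mathcal P$ ranges over sets of online algorithms. The setting of [1] is $B=0$.

Fix $\nu\in(0,D]$. The regret per stage at rate $r\ge0$, and its exponent, are

$$\mathcal R(W,r)=\limsup_{T\to\infty}\frac{\mathrm{Reg}^*(T,W,nrT,\nu T)}T,\qquad E(r)=\lim_{W\to\infty}\frac{-\log\mathcal R(W,r)}{2W}.$$

An inequality for $E(r)$ is understood to hold for both the lower and the upper limit.

## III. Classic Approaches

We use two standard ways of moving along the optimal trajectory. Dynamic programming moves backward and contracts errors, as in the perturbation bounds of [5]. Shooting moves forward and amplifies them. Both lemmas below are proved in Appendix A.

### A. Dynamic Programming

Let $U_1(x)=f_1(x)+\frac\beta2\|x\|^2$ and $\phi_0\equiv0$. For $t\ge1$ and $z\in\mathbb R^n$, define

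$$\phi_t(z)=\arg\min_{x\in X}\Big(U_t(x)+\frac\beta2\|z-x\|^2\Big),$$

$$U_{t+1}(z)=f_{t+1}(z)+\min_{x\in X}\Big(U_t(x)+\frac\beta2\|z-x\|^2\Big).$$

Let $\psi_t(x)=x+\nabla U_t(x)/\beta$. Both $\phi_t$ and $\psi_t$ depend only on $f_1,\dots,f_t$.

**Lemma 1.** *i) The map $\phi_t$ is $\rho$-Lipschitz, the map $\psi_t$ is $(3+l/\beta)$-Lipschitz, and $x_t^*=\phi_t(x_{t+1}^*)$ for $t<T$.*

*ii) For $x\in X$, we have $\phi_t(z)=x$ if and only if $z-\psi_t(x)\in N_X(x)$.*

*iii) Given any $y_2,\dots,y_T$, let $x_t=\phi_t(y_{t+1})$ for $t<T$ and $x_T=x_T^*$. Then*

$$C_1^T(x)-C_1^T(x^*)\le2\beta\sum_{t=2}^T\|y_t-x_t^*\|^2.$$

### B. Shooting

Call stage $t$ a *contact* if $x_t^*\in\partial X$. At any other stage $t<T$, optimality gives

$$x_{t+1}^*=2x_t^*-x_{t-1}^*+\nabla f_t(x_t^*)/\beta.\tag{3}$$

**Lemma 2.** *Suppose $\|u_{-1}\|\le\|u_0\|$ and $\|u_{k+1}-2u_k+u_{k-1}\|\le(a/\beta)\|u_k\|$ for $0\le k<m$. Then*

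$$\|u_m\|\le\frac2{1-\rho_a}\,\rho_a^{-m}\|u_0\|.$$

## IV. Algorithms with Advice

The algorithms in this section serve to show that our lower bounds are tight. We make no claim about their running time.

Let $W\ge1$ and $w=W-1$. By Lemma 1 iii), it suffices to produce an estimate $y_t$ of $x_t^*$ during stage $t-1$. We call that moment *round* $t$. In round $t$, a stage $s$ is *visible* if $s\le t+w$, so that $f_1,\dots,f_{s-1}$ are known.

The advice is a bit string written by an advisor who knows the instance. A point is *known to $p$ digits* if the algorithm holds an estimate within $C2^{-p}$ of it. We use three rules.

**R1.** If $s$ is visible and $x_s^*$ is known to $p$ digits, then for $t\le s$ the point $x_t^*$ is known to $p+\lambda(s-t)$ digits. This follows by applying $\phi_t\circ\dots\circ\phi_{s-1}$. Since $X$ is bounded, one may always take $p=0$.

**R2.** If $s$ is visible, $[t,s)$ has no contact, and $x_t^*$ is known to $p$ digits, then $x_s^*$ is known to $p-\lambda_l(s-t)$ digits. To see this, run (3) from $(\phi_{t-1}(\hat x),\hat x)$, where $\hat x$ is the estimate of $x_t^*$. Then apply Lemma 2 to the error with $a=l$.

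**R3.** Improving a point from $p$ to $p+\Delta$ digits, for $\Delta\ge0$, costs:

- $n\Delta+O(1)$ bits in general;
- $(n-1)\Delta+O(1)$ bits if the point is on $\partial X$ or on a known sphere;
- $\Delta+O(1)$ bits if the point is within $C2^{-p-\Delta}$ of a known line.

In each case the advisor names one ball of a cover. For the case of $\partial X$, note that for any ball $\mathcal B$ meeting $X$, the set $\partial X\cap\mathcal B$ lies in the image of the sphere $\partial\mathcal B$ under the 1-Lipschitz projection onto $X\cap\mathcal B$.

### A. Checkpoint Coding

Let $w\ge2$. The *checkpoints* are the stages $\tau\in(2w,T-w)$ in one residue class modulo $w$. Checkpoint $\tau$ serves the block of rounds $\tau-w+k$ for $1\le k\le w$. We call $k$ the local time, and local time $0$ is the start of the block. In the $O(w)$ rounds outside all blocks, set $y_t=0$.

At local time $0$, the advisor sends $x_\tau^*$ to $p$ digits, at a cost of $np+O(1)$ bits. Rule R1 then gives every estimate in the block. This resembles fixed horizon control with synchronization points [15], with the points supplied by the advisor.

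### B. Contact Coding

Three facts make a checkpoint cheaper to describe:

- If the preceding $w$ stages have no contact, shooting supplies the leading digits.
- If there is a contact shortly before $\tau$, one direction of $x_\tau^*$ is not needed until late in the block.
- If there is a contact shortly after $\tau$, the last digits of $x_\tau^*$ are needed in only $n-1$ directions.

Define

$$\delta=\lambda_l-\lambda,\qquad\Lambda=\begin{cases}\lambda,&n=1,\\ \lambda+n\delta,&n\ge2,\end{cases}\qquad\gamma=\frac{\lambda^2}{n\Lambda}.\tag{4}$$

Fix $p\ge\lambda_lw$. Let $\tau-i$ be the last contact before $\tau$, and let $\tau+j$ be the first contact at or after $\tau$. For these definitions only, count stages $0$ and $T$ as contacts. They are more than $w$ stages from every checkpoint, so they are never used as boundary points.

Each block begins with $x_{\tau-w}^*$ known to $p$ digits. For the first block, this point is sent directly. The advisor sends $\min(i,w+1)$ and $\min(j,w)$, and both parties set

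$$q=\begin{cases}p-\lambda(w-j),&\text{if }\lambda w>\Lambda j,\\ p,&\text{otherwise.}\end{cases}$$

By R1, knowing $x_\tau^*$ to $q$ digits gives $p$-digit estimates up to local time $j$ in the first case, and throughout the block in the second.

*Step I: obtain $x_\tau^*$ to $q$ digits.* There are three cases.

(a) Suppose $i>w$. Rule R2 gives $p-\lambda_lw\le q$ digits. The remainder costs $nq-n(p-\lambda_lw)+O(1)$ bits.

(b) Suppose $\lambda\min(w,i+j)>\Lambda i$, which implies $i<w$. Let $s=\tau-i$ and $z=x_{s+1}^*$. At local time $0$, the point $z$ lies in a known ball $\mathcal B$ of radius $D\rho^{i-1}$.

Since $s$ is a contact, $N_X(x_s^*)\ne\{0\}$. By Lemma 1 ii), there is a ray that starts at $\psi_s(x_s^*)$, contains $z$, and is mapped by $\phi_s$ to $x_s^*$. Let $\bar z$ be the point where this ray leaves $\mathcal B$. The advisor sends $\bar z$ to $q+\lambda i$ digits, using $(n-1)q+O(1)$ bits.

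Now $x_s^*=\phi_s(\bar z)$ is known to $q+\lambda i$ digits. For rounds $t\le s$, that is, up to local time $w-i$, this is as good as knowing $x_\tau^*$ to $q$ digits. Both endpoints of the segment $[\psi_s(x_s^*),\bar z]$, which contains $z$, are also known to $q+\lambda i$ digits.

The algorithm waits until local time $k=\min(w-i,j)$. Stage $\tau+k$ is then visible, so R1 gives $z$ to $\lambda(i+k)$ digits. Locating $z$ along the segment to $q+\lambda i$ digits costs $q-\lambda k+O(1)$ bits, where $q-\lambda k\ge p-\lambda w\ge0$. Rule R2 then gives $x_\tau^*$ to $q-\delta i$ digits, and $n\delta i+O(1)$ more bits complete the step.

If $n=1$, the advisor instead refines $x_\tau^*$ directly at local time $k$, from $\lambda k$ to $q$ digits. In every dimension, the total cost is at most

$$nq-\big(\lambda\min(w,i+j)-\Lambda i\big)+O(1).$$

(c) Otherwise, the advisor sends $x_\tau^*$ directly with $nq+O(1)$ bits.

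*Step II: if $q<p$, obtain the remaining digits at local time $j$.* By this time Step I is complete and stage $\tau+j$ is visible. Rule R2 gives $x_{\tau+j}^*\in\partial X$ to $q-\lambda_lj$ digits. Improving it to $p-\lambda j$ digits costs $(n-1)(p-q+\delta j)+O(1)$ bits. Rule R1 then gives $x_\tau^*$ to $p$ digits.

Compared with taking $q=p$, the net saving is, up to $O(1)$,

$$n(p-q)-(n-1)(p-q+\delta j)=\lambda(w-j)-(n-1)\delta j\ge\lambda w-\Lambda j.$$

Each block ends with $O(1)$ bits that bring the error in $x_\tau^*$ below $2^{-p}$, so constants do not accumulate across blocks. In summary, every estimate in the block has $p$ digits, and the block uses at most $np-S(\tau)+O(\log w)$ bits, where

$$S(\tau)=(\lambda w-\Lambda j)_++\big(\lambda\min(w,i+j)-\Lambda i\big)_++n(p-\lambda_lw)\,\mathbb 1\{i>w\}.\tag{5}$$

## V. Performance Guarantee

**Theorem 1.** *In the setting of Section II, the following hold for every convex body $X$.*

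*i) For $r\ge0$ and $W\ge1$, $\ \mathcal R(W,r)\le2\beta D^2\rho^{2W-2}$.*

*ii) For $r>0$ and all large $W$, $\ \mathcal R(W,r)\le C\,4^{-rW}/W$.*

*iii) For $r>\lambda_l$ and all large $W$, $\ \mathcal R(W,r)\le W^C4^{-(r+\gamma)W}$. If $X=[0,1]^n$ and $l=\alpha$, then $\gamma$ may be replaced by $\lambda_\alpha$.*

We comment on the bounds before proving them. Part i) uses no advice and is included for comparison. Part ii) holds because a whole window's worth of bits can be spent on a single point.

Part iii) holds for every pattern of contacts. Long gaps between contacts allow shooting, while the contacts themselves remove directions from the description.

*Proof.* i) Apply R1 with $s=t+w$ and no advice. The error is at most $D\rho^w$. If $t+w>T$, all costs are known and the error is zero. Now use Lemma 1 iii).

ii) Use checkpoint coding with $p=rw-C$, which fits the budget. Errors decay geometrically with the distance from the checkpoint, so each block contributes $O(4^{-p})$ to the sum in Lemma 1 iii). There are at most $T/w$ blocks, and the rounds outside them do not affect the limit.

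iii) Use contact coding with $p\ge(\lambda_l+\gamma)w$, and define $S(\tau)$ by (5) for all $1\le\tau\le T$. Consider two consecutive contacts at distance $P$, and let $m=\min(P,w)$. Across this gap, $i$ runs through $1,\dots,P$ and $j=P-i$. Since $\lambda\le\Lambda$,

$$\sum_{j=0}^{P-1}(\lambda w-\Lambda j)_+\ge\int_0^{\lambda m/\Lambda}(\lambda w-\Lambda u)\,du=\frac{\lambda^2}\Lambda\Big(wm-\frac{m^2}2\Big),$$

$$\sum_{i=1}^P(\lambda m-\Lambda i)_+\ge\frac{\lambda^2m^2}{2\Lambda}-\lambda m.$$

The third term of (5) contributes at least $(P-m)n\gamma w$. Adding these and using $n\gamma=\lambda^2/\Lambda$, the sum of $S$ over the gap is at least $P(n\gamma w-\lambda)$. Hence

$$\sum_{\tau=1}^TS(\tau)\ge T(n\gamma w-\lambda).$$

The advisor chooses the cheapest of the $w$ residue classes and names it. The advice then has length at most

$$\frac Tw\big(np-n\gamma w+C_0\log w\big)+O(w)$$

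for $p=O(w)$, where $C_0$ does not depend on $p$.

Take $p=(r+\gamma)w-(C_0+1)\log w$. Since $r>\lambda_l$, this is at least $(\lambda_l+\gamma)w$ for large $w$. The length is at most $nrT$ for large $T$, and Lemma 1 iii) gives $\mathcal R\le C4^{-p}$.

If $l=\alpha$, every cost has Hessian $\alpha I$, so the problem on the cube splits into $n$ scalar problems. Apply the case $n=1$, where $\gamma=\lambda$, to each coordinate. This is valid because the upper bounds use neither $G$ nor $L_T$. □

**Remark 1.** If there are no contacts, every block costs $n\lambda_lw+O(\log w)$ bits, however large $p$ is. On such instances, the regret per stage can be made arbitrarily small when $r>\lambda_l$ and $W$ is large. Any lower bound above $\lambda_l$ must therefore use the constraint.

## VI. Lower Bound

The first theorem covers rates below $\lambda_l$.

**Theorem 2.** *In the setting of Section II, the following hold for every convex body $X$.*

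*i) Let $r<\lambda_\alpha$. There are $c,N_0>0$ such that, for all $W\ge0$, integers $N\ge N_0$, $T\ge W+N$ and $L_T>0$,*

$$\mathrm{Reg}^*(T,W,nrN,L_T)\ge c\,\rho^{2W}\min\{N,\ L_T^2/N\}.$$

*Moreover, $\mathcal R(W,r)\ge c\rho^{2W}$ for all $W$.*

*ii) Let $\lambda_\alpha\le r<\lambda_l$. For all large $W$, $\ \mathcal R(W,r)\ge4^{-rW-C\sqrt W}$.*

To compare with [1], let $T\ge2W$ and $C\le L_T\le DT$, and take $N=\lfloor L_T/(2D)\rfloor$. Part i) then gives regret $\Omega(\rho^{2W}L_T)$ simultaneously for $2^{nrN}$ algorithms on one instance.

The second theorem covers rates from $\lambda_l$ upward.

**Theorem 3.** *In the setting of Section II, let $X=[0,1]^n$ and $r\ge\lambda_l$. For all large $W$:*

*i) $\mathcal R(W,r)\ge c\,W^{-2}\,4^{-(r+\lambda_\alpha)W}$.*

*ii) If $n\ge2$ and $l>\alpha$, then $\mathcal R(W,r)\ge4^{-(r+\lambda_\alpha/n)W-C\sqrt W}$.*

Combining these with Theorem 1 gives the table in the introduction.

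**Corollary 1.** *For every convex body, $E(r)=\max\{\lambda_\alpha,r\}$ when $r<\lambda_l$, and $E(r)\ge r+\gamma$ when $r>\lambda_l$. For $X=[0,1]^n$ and $r>\lambda_l$, we have $E(r)=r+\lambda_\alpha$ if $n=1$ or $l=\alpha$. Otherwise,*

$$\frac{\lambda_\alpha}n\cdot\frac{\lambda_\alpha}{\lambda_\alpha+n(\lambda_l-\lambda_\alpha)}\ \le\ E(r)-r\ \le\ \frac{\lambda_\alpha}n.$$

The proofs are in Appendices B–D. Here we explain the idea.

We plant symbols in the costs so that an accurate action identifies a symbol just before it enters the window. A cost of curvature $a$ attenuates the influence of the future by $\rho_a$ per stage. It can therefore keep about $\lambda_a$ bits per stage and coordinate distinguishable. The adversary picks the smallest curvature that outpaces the advice, which is possible while $r<\lambda_l$.

Beyond that rate, the adversary uses the constraint. Pressing all coordinates against the boundary erases the influence of later symbols, so one symbol per window can carry arbitrarily many bits. This gives Theorem 3 i).

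Pressing weakly coupled coordinates against the boundary *one after another* is more effective. It attenuates $n-1$ directions by a factor of the adversary's choice, without erasing them. These directions carry about $(n-1)\lambda_\alpha W$ additional bits per window, which gives Theorem 3 ii).

## VII. An Example: Economic Dispatch

The costs used for Theorem 3 ii) are

$$f_t(x)=\sum_{i=1}^n\Big(\frac\alpha2x_i^2-b_{t,i}x_i\Big)+\frac\eta2\Big(\sum_{i=1}^nx_i\Big)^2,\qquad x\in[0,1]^n.$$

They have the form of the dispatch costs in [1, Example 1], with capacity limits, time-varying prices and a very small imbalance penalty. Once per window, the prices shut the generators down in turn.

For a sense of scale, the costs simulated in [1] have $n=3$, $\beta=1$ and Hessian eigenvalues in $[2,10]$. For the class with $\alpha=2$ and $l=10$,

$$n\lambda_\alpha=3\log(2+\sqrt3)\approx5.7,\qquad n\lambda_l=3\log(6+\sqrt{35})\approx10.7.$$

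In the worst case over this class, five arbitrary bits per stage leave the decay rate unchanged. Near 10.7 bits per stage, the exponent on the cube jumps by an amount between $0.17$ and $0.64$.

## VIII. Conclusion

The lower bound of [1] survives any side information of rate below $\log(1/\rho)$ bits per stage and coordinate, and this threshold is sharp. Above it, the exponent equals the rate until a second threshold set by smoothness, where it jumps.

Three questions remain open: the exponent at $r=\lambda_l$, its exact value for $r>\lambda_l$ when $n\ge2$ and $l>\alpha$, and whether the upper bounds can be attained with $O(W)$ gradient evaluations per stage.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The gradient formula for the Moreau envelope gives

$$\nabla U_t(z)=\nabla f_t(z)+\beta(z-\phi_{t-1}(z)).$$

If $\phi_{t-1}$ is $\rho$-Lipschitz, then $U_t$ is strongly convex with modulus $\alpha+\beta(1-\rho)=\beta(1/\rho-1)$. Its proximal map $\phi_t$ is then $\rho$-Lipschitz. Induction proves both Lipschitz claims. Part ii) is the optimality condition that defines $\phi_t$.

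For any $x\in X^T$, let $V_t(y)=U_t(y)+\frac\beta2\|x_{t+1}-y\|^2$. Telescoping gives

$$C_1^T(x)=U_T(x_T)+\sum_{t<T}\Big(V_t(x_t)-\min_XV_t\Big).$$

Hence $x_T^*$ minimizes $U_T$ over $X$, and $x_t^*=\phi_t(x_{t+1}^*)$.

Now let $x_t=\phi_t(y_{t+1})$. For every $y\in X$, optimality gives

$$\langle\nabla V_t(x_t),y-x_t\rangle\ge\beta\langle y_{t+1}-x_{t+1},y-x_t\rangle.$$

Since $V_t$ is $\beta$-strongly convex, $V_t(x_t)-\min_XV_t\le\frac\beta2\|y_{t+1}-x_{t+1}\|^2$.

Let $e_t=\|y_t-x_t^*\|$ and $e_{T+1}=0$. Then $\|y_{t+1}-x_{t+1}\|\le e_{t+1}+e_{t+2}$. Squaring and summing proves iii). □

*Proof of Lemma 2.* Let $A=2\|u_0\|/(1-\rho_a)$. We show by induction that

$$\|u_k\|\le A\rho_a^{-k},\qquad\|u_k-u_{k-1}\|\le A(1-\rho_a)\rho_a^{-k}.$$

Both hold for $k=0$. If they hold for $k$, then

$$\|u_{k+1}-u_k\|\le A\rho_a^{-k}(1-\rho_a+a/\beta)=A(1-\rho_a)\rho_a^{-k-1}.$$

Adding the bound on $\|u_k\|$ gives the bound on $\|u_{k+1}\|$. □

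### B. A Family of Hard Instances

Fix a matrix $H$ with $\alpha I\preceq H\preceq lI$, and diagonal $0/1$ matrices $P_1,\dots,P_T$. Stage $t$ *clamps* the coordinates on which $P_t$ vanishes, and is *free* if $P_t=I$. Clamps are allowed only when $X=[0,1]^n$. Define

$$M_0=0,\qquad M_t=\beta\big[P_t(H+2\beta I-\beta M_{t-1})P_t\big]^+,\qquad M_{t,s}=M_tM_{t+1}\cdots M_{s-1},$$

with $M_{s,s}=I$. For any vector $d$, the sequence $u_t=M_{t,s}d$ satisfies

$$u_t=P_tu_t,\qquad P_t\big[(H+2\beta I)u_t-\beta u_{t-1}-\beta u_{t+1}\big]=0,\qquad1\le t<s.\tag{6}$$

For $a\in[\alpha,l]$, we have two estimates:

$$H\succeq aI\ \Longrightarrow\ 0\preceq M_t\preceq\rho_aI,\tag{7}$$

$$H\preceq aI\text{ and }t,\dots,s-1\text{ free}\ \Longrightarrow\ \|M_{t,s}d\|\ge c\rho_a^{s-t}\|d\|.\tag{8}$$

Estimate (7) follows by induction from $a+2\beta-\beta\rho_a=\beta/\rho_a$. Estimate (8) follows from (6) and Lemma 2.

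Choose free stages $W<s_1<\dots<s_K\le T$, called *sources*, and let $t_k=s_k-W$. Give source $k$ a finite alphabet $\Sigma_k$ in the unit ball, with $|\Sigma_k|\le2^h$.

**Lemma 3.** *Suppose that*

$$\sum_{k=1}^K(\log|\Sigma_k|-2)\ge B,\tag{9}$$

*and that, for some $\epsilon>0$, all $k$ and all distinct $d,d'\in\Sigma_k$,*

$$\|M_{t_k,s_k}(d-d')\|\ge\epsilon+2\sum_{k'>k}\|M_{t_k,s_{k'}}\|.\tag{10}$$

*Then*

$$\mathrm{Reg}^*(T,W,B,L_T)\ge c\min\{1,L_T/N\}^2\,\epsilon^2K/h$$

*with $N=T$. If all stages are free, this holds for any $N\ge K$.*

*Proof. Instances.* Let $X$ contain the ball with center $\bar x$ and radius $\varrho$. For a string $d\in\prod_k\Sigma_k$ and a scale $\kappa\in(0,1]$, set

$$v_t=\sum_{k:\,s_k\ge t}M_{t,s_k}d_k,\qquad\xi_t=\kappa P_t\big(\bar x+\varrho(1-\rho)v_t\big).$$

We have $v_t=P_tv_t$, and $\|v_t\|\le1/(1-\rho)$ by (7). Thus $\xi_t\in X$ and $\|\xi_t\|\le\kappa D$.

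With $\xi_0=0$, $\xi_{T+1}=\xi_T$ and $\mu=(l+4\beta)\kappa D$, define

$$g_t=H\xi_t+\beta(2\xi_t-\xi_{t-1}-\xi_{t+1}),\qquad b_t=P_tg_t-\mu(I-P_t)\mathbf 1,$$

$$f_t(x)=\tfrac12x^\top Hx-b_t^\top x.$$

The partial gradient of $C_1^T$ at $\xi$ with respect to stage $t$ is $(I-P_t)(g_t+\mu\mathbf 1)$. It vanishes on unclamped coordinates. It is nonnegative on clamped coordinates, where $\xi_t$ is zero. Hence $x^*=\xi$.

*Admissibility.* We have $\|b_t\|\le C\kappa$, so $\|\nabla f_t\|\le lD+C\kappa$ on $X$. Since $0\in X$, optimality of $\theta_t$ gives $\|\theta_t\|\le\|b_t\|/\alpha$. The path length is therefore at most $C\kappa T$.

If all stages are free, (6) shows that $b_t=\kappa H\bar x$ except at $t=1$ and at the stages $s_k,s_k+1$. The path length is then at most $C\kappa K$. In either case, $\kappa=c\min\{1,L_T/N\}$ makes every instance admissible.

*Separation.* Suppose two strings first differ at position $k$. By (6), the symbols at positions $k$ and later do not affect $P_tg_t$ for $t<s_k$. The two instances thus agree through stage $t_k+W-1$, and any online algorithm takes the same action on both at stage $t_k$. By (10), their optimal actions at that stage are at least $\epsilon'=\kappa\varrho(1-\rho)\epsilon$ apart.

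*Counting.* Say that an algorithm *errs* at $k$ if $\|x_{t_k}-x_{t_k}^*\|\ge\epsilon'/2$. Given $d_1,\dots,d_{k-1}$, at most one value of $d_k$ is compatible with not erring at $k$. Hence at most $2^{h|S|}$ strings have a given error set $S$.

It follows that an algorithm makes fewer than $K/h$ errors on fewer than $2^K\cdot2^K$ strings. By (9), there are at least $2^{B+2K}$ strings. So for any $2^B$ algorithms, some string makes each of them err at least $K/h$ times.

Finally, strong convexity gives $C_1^T(x)-C_1^T(x^*)\ge\frac\alpha2\sum_t\|x_t-x_t^*\|^2$, which is at least $\alpha\epsilon'^2K/(8h)$. □

Below, a *$\zeta$-alphabet* in a subspace of dimension $e$ is a set of $\lceil\zeta^{-e}\rceil$ points of its unit ball at mutual distance at least $\zeta$. Such a set exists by the usual volume argument.

### C. Proof of Theorem 2

Let $H=aI$ with $a\in[\alpha,l]$. Make all stages free, and take $s_k=W+km$ for an integer $m\ge1$.

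By (7), the sum in (10) is at most $\rho_a^{W+m}/(1-\rho)$. By (8), a $C\rho_a^m$-alphabet in $\mathbb R^n$, with $C$ large enough, satisfies (10) with $\epsilon=\rho_a^{W+m}$. It has $h=O(m)$ and

$$\log|\Sigma_k|-2\ge nm\lambda_a-C_1,$$

where $C_1$ does not depend on $a$ or $m$.

i) Take $a=\alpha$, and a constant $m$ with $nm\lambda-C_1\ge nmr+1$. Let $K=\lfloor N/m\rfloor$. For $N\ge N_0$ we have $K(nmr+1)\ge nrN$, which gives (9). Lemma 3 yields the first claim. For the second, apply the first with a rate in $(r,\lambda)$ and $N=T-W$, and let $T\to\infty$.

ii) Take $m=\lceil\sqrt W\rceil$. For large $W$, there is $a\in[\alpha,l]$ with

$$\lambda_a=r+\frac{C_1+1}{nm}.$$

With $K=\lfloor(T-W)/m\rfloor$, condition (9) holds for $B=nrT$ and all large $T$. Moreover, $\epsilon\ge2^{-rW-C\sqrt W}$ and $K/h\ge cT/W$. Lemma 3 completes the proof. □

### D. Proof of Theorem 3

*Proof of i).* Let $H=\alpha I$. Clamp all coordinates at the multiples of $W+2$, leave the other stages free, and take $s_k=k(W+2)-1$.

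Since $M_t=0$ at a clamped stage, the sum in (10) vanishes. Stages $t_k,\dots,s_k$ are free. By (8), a $\zeta$-alphabet with $\zeta=2^{-r(W+2)-3}$ satisfies (10) with $\epsilon=c\zeta\rho^W$.

Each period contributes at least $nr(W+2)+1$ to (9), so (9) holds with $B=nrT$ for large $T$. Since $K/h\ge cT/W^2$, Lemma 3 gives the claim. □

For part ii), let $H=\alpha I+\eta\mathbf 1\mathbf 1^\top$ with $0<\eta\le\min\{1,(l-\alpha)/n\}$. A *burst* is a run of $2n-1$ stages in which the $(2i-1)$th stage clamps only coordinate $i$, and the even-numbered stages are free.

**Lemma 4.** *Let $Z$ be the ordered product of the matrices $M_t$ over a burst. Whatever the earlier clamps are, $\|Z\|\le C\eta$, and $\|Zz\|\ge c\eta\|z\|$ whenever $z_n=0$. The constants do not depend on $\eta$.*

*Proof.* Let $M_t^0$ be the matrices for the same clamps with $\eta=0$. They are diagonal. Every coordinate is clamped once in the burst, so their product over the burst is zero. The resolvent identity on the range of $P_t$ gives

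$$M_t-M_t^0=M_t\big(M_{t-1}-M_{t-1}^0-\eta\mathbf 1\mathbf 1^\top/\beta\big)M_t^0.$$

By (7) and induction, $\|M_t-M_t^0\|\le n\eta\rho^2/(\beta(1-\rho^2))$. Hence $\|Z\|\le C\eta$.

For the lower bound, number the stages of the burst $1,\dots,2n-1$, and the preceding stage $0$. Let $u_{2n}=z$ and $u_t=M_tu_{t+1}$. Write $\sigma=\|u_1\|=\|Zz\|$, so that $\|u_0\|\le\sigma$. By (6), $u_{2j-1,j}=0$ and

$$\beta u_{t+1,j}=(\alpha+2\beta)u_{t,j}-\beta u_{t-1,j}+\eta\mathbf 1^\top u_t\qquad(1\le t\le2n-1,\ t\ne2j-1).\tag{11}$$

We prove by induction on $i\le n$ that $\|u_t\|\le C\sigma/\eta$ for all $t\le2i-1$. This is clear for $i=1$. Suppose it holds for some $i<n$.

1. For $t\le2i-1$, the forcing term in (11) is $O(\sigma)$. Taking $j=i+1$ gives $|u_{t,i+1}|\le C\sigma$ for $t\le2i$.
2. Since $u_{2i+1,i+1}=0$, equation (11) with $t=2i$ and $j=i+1$ gives $|\mathbf 1^\top u_{2i}|\le C\sigma/\eta$.
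3. Equation (11) with $t=2i-1$ bounds every coordinate of $u_{2i}$ except the $i$th by $C\sigma/\eta$. Step 2 then bounds the $i$th as well.
4. Stage $2i$ is free, so (11) gives $\|u_{2i+1}\|\le C\sigma/\eta$.

This completes the induction. Finally, (11) with $t=2n-1$ gives $|z_j|\le C\sigma/\eta$ for all $j<n$. □

*Proof of Theorem 3 ii).* Let $m=\lceil\sqrt W\rceil$ and $\eta=2^{-J}$, where

$$J=\Big(r-\frac{n-1}n\lambda\Big)W+C_2\sqrt W$$

and $C_2$ is chosen below. Since $r\ge\lambda$, we have $\eta\le2^{-\lambda W/n}$.

Take $W$ large enough that $m\ge2n$, $\alpha+n\eta\le l$, and $\rho_{\alpha+n\eta}^{W+1}\ge\rho^{W+1}/2$. By (7) and (8), a product over $k\le W+1$ consecutive free stages then has all its singular values in $[c\rho^k,\rho^k]$.

Divide time into periods of length $W+2n$. Each consists of $W+1$ free stages followed by a burst. In every complete period except the first, place sources of two kinds.

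*One large source, at position $W+1$.* Its stage $t_k$ is position $1$ of the same period, so $\|M_{t_k,s_k}d\|\ge c\rho^W\|d\|$. Every later source lies beyond a burst. By Lemma 4 and (7), the sum in (10) is at most $C\eta\rho^W$.

A $C\eta$-alphabet in $\mathbb R^n$ therefore satisfies (10) with $\epsilon=\eta\rho^W$. It carries at least $nJ-C$ bits.

*Small sources, at positions $m,2m,\dots,(\lfloor W/m\rfloor-1)m$.* For a source at position $s$, the stage $t_k$ is position $s+2n\le W$ of the previous period. Thus $M_{t_k,s_k}=F_1ZF_2$, where $Z$ is a burst product and $F_1,F_2$ are free products with $W-2n+1$ factors in total.

On the hyperplane $\{d:(F_2d)_n=0\}$, Lemma 4 gives

$$\|M_{t_k,s_k}d\|\ge c\eta\rho^W\|d\|.$$

Every later source is at least $m$ stages further on, and its product contains the same burst. The sum in (10) is therefore at most $C\eta\rho^{W+m}$.

A $C\rho^m$-alphabet in this hyperplane satisfies (10) with $\epsilon=\eta\rho^{W+m}$. It carries at least $(n-1)m\lambda-C$ bits.

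*Total.* Each period with sources contributes at least

$$nJ+(n-1)\lambda W-C\sqrt W=nrW+(nC_2-C)\sqrt W$$

to (9), where $C$ does not depend on $C_2$. For $C_2$ large enough, this exceeds $nr(W+2n)+1$. Hence (9) holds with $B=nrT$ for all large $T$.

All sources satisfy (10) with

$$\epsilon=\eta\rho^{W+m}\ge2^{-(r+\lambda/n)W-C\sqrt W},$$

and $K/h\ge cT/W^2$. Lemma 3 completes the proof. □
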